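# How Much Tensorization Do Universal Graph Neural Networks Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Keriven and Peyré (2019) proved that equivariant Graph Neural Networks (GNN) with one hidden layer are universal on (hyper-)graphs with at most $N$ nodes, provided the hidden tensors may have arbitrarily high order. We ask which order is needed. With one hidden layer, we show that the answer is exactly $N-1$, for inputs and outputs of any order and with the same parameters for all sizes. Our main result is that depth halves this value: for inputs of order $d$ and outputs of order $\ell$, deep GNNs of order $(N+\ell)/2+\sqrt{dN\ln N}+2d+2$ are universal. The best bound available from earlier work for general $d$ has leading term $(1-\frac1{2d})N$. We also prove a lower bound $(\frac12-O(d^{-1/3}))N$ for large $N$, so no constant smaller than $\frac12$ works for all $d$. The upper bound rests on a new extension theorem for partial isomorphisms. It also implies that $n/2+o(n)$ first-order variables identify any $n$-element structure of bounded arity.

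## 1 Introduction

The hidden units of an invariant or equivariant GNN are indexed by tuples of nodes. The length $k$ of these tuples, called the *order* of the network, governs its cost, since one channel stores $n^k$ numbers on a graph with $n$ nodes.

The main theorem of Keriven and Peyré (2019) states that networks with one hidden layer approximate every continuous equivariant map from $d$-tensors to node signals, simultaneously for all $n\le N$. It gives no bound on $k$, and its authors ask what networks of bounded order can approximate. In this paper we study the order at which universality begins.

**Outline and contribution.** After a review of earlier results and the definitions, Section 2 treats one hidden layer, where universality holds if and only if $k\ge N-1$ (Theorem 1). Section 3 contains our main contribution. For fixed input and output orders, deep networks of order $N/2+o(N)$ are universal (Theorem 2), and the constant $\frac12$ is optimal as $d$ grows (Theorem 3). The upper bound follows from a combinatorial statement (Theorem 4). Complete proofs are in the appendices.

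### 1.1 Previous works

**One hidden layer.** Maehara and NT (2019) extended the theorem of Keriven and Peyré to tensor outputs. Ravanbakhsh (2020) proved that a hidden layer containing a regular orbit is universal, and deduced that order $n$ suffices at a fixed size $n$. Pacini et al. (2025a) described the closure of shallow invariant networks by differential equations, and showed that some first-order architectures are not universal.

**Deep networks.** For a subgroup of the symmetric group acting on $\mathbb R^n$, Maron et al. (2019b) showed that order $n(n-1)/2$ suffices, and that the alternating group requires order at least $(n-2)/2$. On graphs, deep networks separate the same inputs as Weisfeiler–Leman (WL) tests, and they approximate the functions compatible with this separation (Maron et al., 2019c; Azizian and Lelarge, 2021; Geerts and Reutter, 2022; see also Pacini et al., 2025b). These results reduce universality to an identification problem.

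**Identification of finite structures.** For ordinary graphs, the worst-case WL dimension is linear in $n$ (Cai et al., 1992). It is at most $n/4+o(n)$ by Kiefer and Neuen (2024), and at most $0.15n+o(n)$ by Schneider and Schweitzer (2025). In higher arity, the best bounds we know come from quantifier rank. They are $(1-\frac1d)n+2d-1$ for $d$-uniform hypergraphs (Pikhurko et al., 2006), and $(1-\frac1{2d})n+O(d^2)$ for general structures of arity $d$ (Pikhurko and Verbitsky, 2005). Both coefficients tend to the trivial value $1$ as $d$ grows.

### 1.2 Notations and definitions

**Graphs and permutations.** Fix $d,N\ge1$ and $\ell\ge0$. A *graph* with $n$ nodes is a tensor $G\in[-1,1]^{n^d}$, indexed by tuples $I\in[n]^d$. Other bounded domains reduce to this one by scaling. Let $\mathcal G$ be the disjoint union of these cubes over $1\le n\le N$. A permutation $\sigma\in S_n$ acts entrywise on tuples, and on tensors by $(\sigma\star G)_{\sigma I}=G_I$.

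Let $\mathcal C_\ell$ be the space of continuous maps $f$ on $\mathcal G$ such that $f(G)\in\mathbb R^{n^\ell}$ when $G$ has $n$ nodes, and $f(\sigma\star G)=\sigma\star f(G)$. It carries the sup norm. Keriven and Peyré consider $\ell=0$ and $\ell=1$.

**Equivariant operators.** The *pattern* $\mathrm{eq}(I)$ of a tuple records which of its entries are equal. Following Maron et al. (2019a), equivariant operators and biases have the form
$$L[X]_I=\sum_J c\big(\mathrm{eq}(I,J)\big)\,X_J,\qquad B_I=b\big(\mathrm{eq}(I)\big).\tag{1}$$
The coefficients $c$ and $b$ do not depend on $n$.

**Networks.** Fix a continuous non-polynomial function $\rho$. Multilayer perceptrons (MLP) with one hidden layer and activation $\rho$ are then dense in the continuous functions on any compact subset of $\mathbb R^m$ (Pinkus, 1999).

Layer $0$ of a GNN has the single channel $G$. Each channel of a hidden layer has the form $\rho(\sum_sF_s[h_s]+B)$, where the $h_s$ are the channels of the preceding layer. The output is $\sum_sH_s[h_s]+b$, computed from the last hidden layer. Here $F_s,H_s,B$ are as in (1) and $b\in\mathbb R$.

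We write $\mathcal N^{\rm deep}_{k,\ell}\subset\mathcal C_\ell$ for the networks of any width and depth whose hidden channels have order at most $k$. Those with one hidden layer form $\mathcal N^1_{k,\ell}$. The theorem of Keriven and Peyré says that $\bigcup_k\mathcal N^1_{k,1}$ is dense in $\mathcal C_1$.

## 2 The case of one hidden layer

We first determine the threshold for the original architecture.

**Theorem 1.** *$\mathcal N^1_{k,\ell}$ is dense in $\mathcal C_\ell$ if and only if $k\ge N-1$. If $k\le N-2$, some $f\in\mathcal C_\ell$ of norm $1$ is at distance $1$ from $\mathcal N^1_{k,\ell}$.*

Below the threshold, there is thus a target on which no network does better than the zero function.

**Comparison with (Ravanbakhsh, 2020) and (Pacini et al., 2025a).** At a single size, sufficiency of $N-1$ follows from Ravanbakhsh's regular-orbit criterion. Theorem 1 adds that the same order handles all sizes at once, and that it cannot be lowered. Our lower bound uses a finite-difference form of the classical obstruction for ridge functions, which also underlies the criterion of Pacini et al.

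### 2.1 Sketch of proof of Theorem 1

Let $0_n$ be the zero graph with $n$ nodes. We first match the target at $0_1,\dots,0_N$ by polynomial interpolation in $n$. We then correct the sizes in increasing order, using the following lemma.

**Lemma 1.** *Let $n\le N$ and $f\in\mathcal C_\ell$ with $f(0_n)=0$. The closure of $\mathcal N^1_{n-1,\ell}$ contains a function that equals $f$ on graphs with $n$ nodes, and vanishes on smaller graphs and on all zero graphs.*

For the converse, a tuple of length at most $N-2$ is fixed by a transposition, and the corresponding unit is then constant along certain directions. This argument works for any group $\Gamma\le S_n$. A *$\Gamma$-network* is defined as in Section 1.2, at the fixed size $n$, with all $\Gamma$-equivariant linear maps and $\Gamma$-invariant biases allowed.

**Lemma 2.** *Suppose every tuple of length at most $k$ is fixed by a non-identity element of $\Gamma$. Then there is a continuous $S_n$-invariant $\phi:[-1,1]^{n^d}\to[-1,1]$ at distance at least $1$ from every output coordinate of every one-hidden-layer $\Gamma$-network of order at most $k$.*

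The proofs are in Appendix A.1. Together with Ravanbakhsh's criterion, Lemma 2 gives the exact threshold for every $\Gamma$. It is the *base size* of $\Gamma$, that is, the least length of a tuple with trivial stabilizer.

## 3 The case of deep networks

Our main result is the following.

**Theorem 2.** *$\mathcal N^{\rm deep}_{k,\ell}$ is dense in $\mathcal C_\ell$ whenever*
$$k\ \ge\ \frac{N+\ell}{2}+\sqrt{dN\ln N}+2d+2 .$$

The leading constant cannot be improved uniformly in $d$.

**Theorem 3.** *Let $d\ge64$ and $q=\lfloor d^{1/3}\rfloor$. If*
$$\max(k,d)\le\frac12\Big(1-\frac3q\Big)(N-d),$$
*then some $f\in\mathcal C_\ell$ of norm $1$ is at distance $1$ from $\mathcal N^{\rm deep}_{k,\ell}$.*

In particular, if $d\to\infty$ with $d=o(N/\log N)$ and $\ell=o(N)$, the least universal order is $(\frac12+o(1))N$.

**Comparison with (Pikhurko and Verbitsky, 2005).** Their theorem, combined with the known reduction of approximation to separation, gives the coefficient $1-\frac1{2d}$. Theorem 2 replaces it by $\frac12$. To our knowledge, this improves on the known bounds for every $d\ge3$. For $d=3$, the previous coefficients were $\frac56$ for general tensors and $\frac23$ for uniform hypergraphs. We claim no improvement from Theorem 2 for $d\le2$, where smaller bounds are known.

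**Other permutation groups.** In the setting of Maron et al. (2019b), where $d=1$, the halving has a short proof (Appendix A.4). It closes the gap between their two bounds.

**Proposition 1.** *Let $n\ge3$. For every $\Gamma\le S_n$, the $\Gamma$-networks with two hidden layers of order $\lfloor n/2\rfloor$ are dense in the continuous $\Gamma$-invariant functions on $[-1,1]^n$. For the alternating group, no smaller order suffices at any depth.*

The second assertion is the lower bound of Maron et al., with the rounding made explicit.

### 3.1 Sketch of proof of Theorem 2: extending partial isomorphisms

**From networks to partial maps.** A *$k$-system* assigns to each pair of graphs $G,G'$ in some collection a set $\mathcal P(G,G')$ of injective partial maps from the nodes of $G$ to those of $G'$. Each map is defined on at most $k$ nodes, and every $p\in\mathcal P(G,G')$ satisfies:

- **(P1)** $G'_{p(I)}=G_I$ for all $I\in(\operatorname{dom}p)^d$.
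- **(P2)** The restrictions of $p$ are in $\mathcal P(G,G')$, its inverse is in $\mathcal P(G',G)$, and $p'\circ p\in\mathcal P(G,G'')$ for all $p'\in\mathcal P(G',G'')$.
- **(P3)** If $|\operatorname{dom}p|<k$, then for every node $v$ of $G$, some extension of $p$ in $\mathcal P(G,G')$ is defined at $v$.

These are the usual back-and-forth conditions of $k$-variable logic. Let $\mathcal A_j$ be the closure of $\mathcal N^{\rm deep}_{k,j}$. The next lemma is a version of the known link between GNNs and this logic, which we prove for any $d$ and varying size.

**Lemma 3.** *Let $k\ge d$. For $j\le k$, $\mathcal A_j$ is a unital algebra under the entrywise product. Moreover, there is a $k$-system on $\mathcal G$ with the following property. If $j\le k$ and $f(G)_I=f(G')_{I'}$ for all $f\in\mathcal A_j$, then $G$ and $G'$ have the same size and $I\mapsto I'$ defines a member of $\mathcal P(G,G')$.*

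**An extension theorem.** By the Stone–Weierstrass theorem, it remains to show that such a map comes from an isomorphism.

**Theorem 4.** *In a $k$-system, let $G,G'$ have $n$ nodes and let $p_0\in\mathcal P(G,G')$ be defined on $a$ nodes. If*
$$k\ge\frac{n+a}2+\sqrt{dn\ln n}+2d+2,$$
*then $p_0$ extends to an isomorphism from $G$ to $G'$.*

The proof, in Appendix B, starts from an idea of Bochert (1889): if the supports of two permutations meet in exactly one point, their commutator is a $3$-cycle. We only have partial maps, which need not extend to automorphisms. However, evaluating a commutator on one $d$-tuple requires only $2d$ values of each map, and (P3) supplies them. The resulting $3$-cycle is the same for every tuple, so it is a true automorphism.

It follows that, among the nodes moved by no $3$-cycle automorphism, fixing half determines the rest. The other nodes split into blocks on which all even permutations are automorphisms. On each block only a parity remains to be chosen, and these parities must satisfy a linear system over $\mathbb F_2$. If this system were inconsistent, adding its equations in a random order would produce a contradiction while involving only about half of these nodes at any time.

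Theorem 4 has a consequence in finite model theory.

**Corollary 1.** *Two non-isomorphic $n$-element relational structures of arity at most $d$ are distinguished by a first-order sentence with $k=\lceil n/2+\sqrt{dn\ln n}\,\rceil+2d+2$ variables.*

*Proof.* Let $G_I$ encode the atomic type of the $d$-tuple $I$. On finite structures, the maps with at most $k$ points that preserve all $k$-variable formulas form a $k$-system. If no sentence distinguishes the two structures, the empty map between them belongs to this system, and Theorem 4 gives an isomorphism. ∎

Here the term $n/2$ is optimal for every $d$, as unary predicates of sizes $\lfloor n/2\rfloor$ and $\lfloor n/2\rfloor+1$ show. Unlike the theorem of Pikhurko and Verbitsky, the corollary does not bound quantifier rank.

### 3.2 Sketch of proof of Theorem 3

We use the parity construction of Cai et al. (1992) on a spectral expander. The bit carried by an edge is encoded as the parity of a permutation of $q$ nodes. As in the alternating-group example of Maron et al. (2019b), this parity is invisible on $q-2$ nodes. The parity constraints are entries of the input tensor, so they use no additional nodes. To detect a violated constraint, a network must then hold almost all the nodes of almost half of the edges. The details are in Appendix A.3.

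## 4 Conclusion

Universality on graphs with at most $N$ nodes requires order exactly $N-1$ with one hidden layer. With arbitrary depth, order $N/2+o(N)$ suffices for each fixed input and output order, and $\frac12$ is the best constant valid for all of them. We have not determined the best constant for an individual $d\ge2$, and we give no bound on depth or width in Theorem 2. It also remains open whether order $n/2+o(n)$ suffices for every subgroup of $S_n$ when $d\ge2$.

## References

- W. Azizian, M. Lelarge. Expressive power of invariant and equivariant graph neural networks. ICLR, 2021.
- A. Bochert. Ueber die Zahl der verschiedenen Werthe, die eine Function gegebener Buchstaben durch Vertauschung derselben erlangen kann. *Math. Ann.* 33, 1889.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
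- D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Struct. Algorithms* 47, 2015. arXiv:1205.1478.
- F. Geerts, J. Reutter. Expressiveness and approximation properties of graph neural networks. ICLR, 2022.
- N. Keriven, G. Peyré. Universal invariant and equivariant graph neural networks. NeurIPS, 2019.
- S. Kiefer, D. Neuen. Bounding the Weisfeiler–Leman dimension via a depth analysis of I/R-trees. LICS, 2024.
- T. Maehara, H. NT. A simple proof of the universality of invariant/equivariant graph neural networks. Preprint, 2019.
- A. Marcus, D. Spielman, N. Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. FOCS, 2015. arXiv:1505.08010.
- H. Maron, H. Ben-Hamu, N. Shamir, Y. Lipman. Invariant and equivariant graph networks. ICLR, 2019a.
- H. Maron, E. Fetaya, N. Segol, Y. Lipman. On the universality of invariant networks. ICML, 2019b.
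- H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman. Provably powerful graph networks. NeurIPS, 2019c.
- M. Pacini, G. Santin, B. Lepri, S. Trivedi. On universality classes of equivariant networks. NeurIPS, 2025a.
- M. Pacini, M. Petrache, B. Lepri, S. Trivedi, R. Walters. On universality of deep equivariant networks. arXiv:2510.15814, 2025b.
- O. Pikhurko, H. Veith, O. Verbitsky. The first order definability of graphs: upper bounds for quantifier depth. *Discrete Appl. Math.* 154, 2006.
- O. Pikhurko, O. Verbitsky. Descriptive complexity of finite structures: saving the quantifier rank. *J. Symb. Logic* 70, 2005.
- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.
- S. Ravanbakhsh. Universal equivariant multilayer perceptrons. ICML, 2020.
- T. Schneider, P. Schweitzer. An upper bound on the Weisfeiler–Leman dimension. ICALP, 2025.

## A Proofs

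### A.1 One hidden layer

**Proof of Lemma 1.** Let $I_0=(1,\dots,n-1)$. For a graph $G$ of any size and an $(n-1)$-tuple $I$ of its nodes, define $y(G,I)\in\mathbb R^{n^d}$ by
$$y(G,I)_\alpha=\sum_{J:\ \mathrm{eq}(I,J)=\mathrm{eq}(I_0,\alpha)}G_J .$$
For each $\alpha\in[n]^d$, this is an operator of the form (1).

Extend $f$ continuously from $[-1,1]^{n^d}$ to $\mathbb R^{n^d}$. Let $\omega_i(y)$ be the sum of $y_\alpha^2$ over the tuples $\alpha$ containing $i$. For $\beta\in[n]^\ell$, put
$$\phi_\beta(y)=f(y)_\beta\,\frac{\omega_n(y)}{(n-1)!\,\sum_{i}\omega_i(y)},\qquad\phi_\beta(0)=0.$$
This function is continuous, because the fraction is bounded and $f(0_n)=0$. Define
$$g(G)_J=\sum_{\beta\in[n]^\ell}\ \sum_{I:\ \mathrm{eq}(I,J)=\mathrm{eq}(I_0,\beta)}\phi_\beta\big(y(G,I)\big).$$
The points $y(G,I)$ lie in a compact set. Approximating each $\phi_\beta$ there by an MLP shows that $g$ is in the closure of $\mathcal N^1_{n-1,\ell}$.

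Clearly $g$ vanishes on zero graphs. Only tuples $I$ with distinct entries contribute, so $g$ vanishes on graphs with fewer than $n-1$ nodes. If $G$ has $n-1$ nodes, such an $I$ contains all of them. Then $\omega_n(y(G,I))=0$, and again $g(G)=0$.

If $G$ has $n$ nodes, each such $I$ equals $\sigma I_0$ for a unique $\sigma\in S_n$. We have $y(G,I)=\sigma^{-1}\star G$, and the condition on $\beta$ reads $\beta=\sigma^{-1}J$. By equivariance of $f$, for $G\neq0_n$,
$$g(G)_J=f(G)_J\sum_{\sigma\in S_n}\frac{\omega_{\sigma(n)}(G)}{(n-1)!\,\sum_i\omega_i(G)}=f(G)_J.\qquad∎$$

**Proof of Lemma 2.** Choose $C$ in the open cube with pairwise distinct entries. For $\gamma\in\Gamma^*=\Gamma\setminus\{\mathrm{id}\}$, let $E_\gamma=t_\gamma(\gamma\star C-C)$, which is nonzero for $t_\gamma>0$. For $Z\subset\Gamma^*$, let $C_Z=C+\sum_{\gamma\in Z}E_\gamma$.

For small generic $t_\gamma$, the $C_Z$ are distinct, lie in the cube, and have their entries in the same strict order as $C$. They are therefore pairwise non-isomorphic. Hence there is a continuous $S_n$-invariant $\phi$ with values in $[-1,1]$ and $\phi(C_Z)=(-1)^{|Z|}$. Consider the functional
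$$\Lambda(u)=2^{-|\Gamma^*|}\sum_{Z\subset\Gamma^*}(-1)^{|Z|}u(C_Z).$$
It has norm $1$, and $\Lambda(\phi)=1$.

An output coordinate of a network is a linear combination of a constant and of units $\rho(F[G]_I+B_I)$. Given such a unit, let $\gamma\in\Gamma^*$ fix $I$. Equivariance gives $F[E_\gamma]_I=0$, so the terms $Z$ and $Z\cup\{\gamma\}$ of $\Lambda$ cancel for each $Z\not\ni\gamma$. The same holds for constants. Thus $\Lambda$ vanishes on every output coordinate $u$, and $\|\phi-u\|_\infty\ge1$. ∎

**Proof of Theorem 1.** Let $f\in\mathcal C_\ell$. By equivariance, $f(0_n)_J$ depends only on $n$ and $\mathrm{eq}(J)$. For each pattern $\pi$, interpolate these values over $n\le N$ by a polynomial in $n$ of degree at most $N-1$. Summing a nonzero constant channel of order $j$ produces the output $n^j\mathbf 1[\mathrm{eq}(J)=\pi]$. Hence some member of $\mathcal N^1_{N-1,\ell}$ agrees with $f$ on all zero graphs.

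Subtract it from $f$. Then, for $n=1,\dots,N$ in turn, subtract from the remainder the function that Lemma 1 provides for it. The final remainder is zero, which proves density for $k\ge N-1$.

If $k\le N-2$, apply Lemma 2 to $\Gamma=S_N$. Take $f$ with all coordinates equal to $\phi$ at size $N$, and $f=0$ at the other sizes. ∎

### A.2 Deep networks: upper bound

**Proof of Lemma 3.** Let $j\le k$. Approximating the identity by an MLP shows that $\mathcal A_j$ contains every map $G\mapsto F[G]+B$ with output order $j$. We claim also that
$$L\big[\phi(f_1,\dots,f_r)\big]\in\mathcal A_{j'}\tag{2}$$
whenever $f_1,\dots,f_r\in\mathcal A_j$, the function $\phi:\mathbb R^r\to\mathbb R$ is continuous and applied entrywise, and $L$ is an operator (1) from order $j$ to order $j'$.

If the $f_i$ are networks of equal depth, run them in parallel and approximate $\phi$ by an MLP. This adds one hidden layer of order $j$. The case where $\phi$ and $L$ are identities shows that depth can be increased with arbitrarily small error. The general case of (2) follows by uniform continuity. In particular, $\mathcal A_j$ is a unital algebra.

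Write $(G,I)\equiv(G',I')$, for tuples of length $j\le k$, if $f(G)_I=f(G')_{I'}$ for all $f\in\mathcal A_j$. Let $\mathcal P(G,G')$ consist of the injective partial maps $p$ on at most $k$ nodes such that $(G,J)\equiv(G',p(J))$ for all tuples $J$ over $\operatorname{dom}p$ of length at most $k$. Property (P2) is immediate. Property (P1) holds because $G\mapsto G$ belongs to $\mathcal A_d$.

Suppose $(G,I)\equiv(G',I')$. Summing a constant channel of order $1$ shows that the sizes are equal. Using biases shows that $\mathrm{eq}(I)=\mathrm{eq}(I')$, so $I\mapsto I'$ is a well-defined injection. Any tuple over the entries of $I$ is a reindexing $I\circ\alpha$, and $X\mapsto(X_{I\circ\alpha})_I$ is an operator (1). By (2), the injection therefore belongs to $\mathcal P(G,G')$.

For (P3), let $I$ enumerate $\operatorname{dom}p$, with length $j<k$. It suffices to find $v'$ such that $(G,(I,v))\equiv(G',(p(I),v'))$. Suppose there is none. For each $v'$, choose $f_{v'}\in\mathcal A_{j+1}$ equal to $1$ at the first pair and to $0$ at the second. Sum $\prod_{v'}f_{v'}^2$ over its last index. By (2) the result is in $\mathcal A_j$. It is at least $1$ at $(G,I)$ and is $0$ at $(G',p(I))$, a contradiction. ∎

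**Proof of Theorem 2.** If $\ell>N$, then $k>N$ and Theorem 1 applies. Otherwise $\ell\le k$. Let $X$ be the space of pairs $(G,I)$, with $G\in\mathcal G$ and $I$ an $\ell$-tuple of its nodes, modulo simultaneous permutation. It is compact Hausdorff, and $\mathcal C_\ell$ is isometric to $C(X)$ through $(G,I)\mapsto f(G)_I$.

By Lemma 3, $\mathcal A_\ell$ is a closed unital subalgebra of $C(X)$. If it does not separate $(G,I)$ from $(G',I')$, then Lemma 3 and Theorem 4 give an isomorphism from $G$ to $G'$ that sends $I$ to $I'$. The two pairs are then the same point of $X$. The Stone–Weierstrass theorem gives $\mathcal A_\ell=\mathcal C_\ell$. ∎

### A.3 Deep networks: proof of Theorem 3

Let $\kappa=\frac12(1-\frac3q)(N-d)$, and let $r$ be the largest even integer with $q^3r/2\le N$. The hypothesis gives $N\ge3d$, so $r\ge6$. Also $q^3r/2>N-d$, whence
$$\kappa\le q(q-1)(q-2)\,r/4.\tag{3}$$

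**The expander.** For every even $r$ and $\Delta\ge3$, there is a loopless $\Delta$-regular multigraph $X=(V,E)$ on $r$ vertices with second eigenvalue $\lambda_2<2\sqrt{\Delta-1}$ (Marcus et al., 2015, Theorem 1.2). Take $\Delta=q^2$. Then $X$ is connected.

By the Rayleigh quotient of the Laplacian, a nonempty set $Z$ of at most $r/2$ vertices has at least
$$(\Delta-\lambda_2)\,|Z|\,(1-|Z|/r)>q(q-2)|Z|/2$$
outgoing edges. Summing over components shows that deleting at most $q(q-2)r/4$ edges always leaves a component with more than $r/2$ vertices.

**The graphs.** Since $q|E|\le N$, we can choose disjoint $q$-sets $\Omega_e\subset[N]$ for $e\in E$. Let $\Pi=\prod_e\mathrm{Sym}(\Omega_e)$. For $\pi\in\Pi$, define $\partial\pi\in\mathbb F_2^V$ by letting $(\partial\pi)_v$ be the sum of the parities of $\pi$ on the sets $\Omega_e$ with $e\ni v$.

Let $J_v$ be a $d$-tuple listing the $q^3$ nodes of these sets, with the last one repeated if necessary. The orbits $\Pi J_v$ are disjoint, since two vertices with the same incident edges would form a component of $X$. Choose distinct numbers $\theta_e\in(0,1)$. For $b\in\mathbb F_2^V$, define $G^b$ by
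$$G^b_{x,\dots,x}=\theta_e\quad(x\in\Omega_e),\qquad G^b_{\pi J_v}=\mathbf 1\big[(\partial\pi)_v=b_v\big]\quad(\pi\in\Pi,\ v\in V),$$
with all other entries zero. This is well defined because $\pi J_v$ determines $(\partial\pi)_v$. We have $\pi\star G^b=G^{b+\partial\pi}$.

Write $G^v$ when $b$ is the indicator of $v$. An isomorphism from $G^0$ to $G^v$ would preserve each $\Omega_e$, because of the diagonal entries. The indicator of $v$ would then be of the form $\partial\pi$. This is impossible, since the coordinates of $\partial\pi$ sum to zero.

**Networks do not separate them.** Call a tuple $I$ *small* if it has at most $\kappa$ distinct entries. Let $E(I)$ be the set of edges $e$ such that $I$ contains at least $q-1$ nodes of $\Omega_e$. For small $I$, (3) shows that $X-E(I)$ has a component $C(I)$ with more than $r/2$ vertices. It depends only on the $\Pi$-orbit of $I$.

Call an equivariant map $h$ *blind* if
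$$h(G^v)_I=h(G^0)_I\quad\text{for all small }I\text{ and all }v\in C(I).$$
The input $G\mapsto G$ is blind. Indeed, $G^v_I\ne G^0_I$ forces $I\in\Pi J_v$, and then $v$ is isolated in $X-E(I)$. Sums, biases and pointwise functions preserve blindness.

Now let $h$ be blind, of order at most $\kappa$, and let $L$ be as in (1). Fix a small $I$, a vertex $v\in C(I)$, and a $\Pi$-orbit $O$ of indices of $h$. The sets $C(I)$ and $C(J)$, for $J\in O$, each contain more than half of $V$, so they share a vertex $u$. Join $u$ to $v$ by a path in $X-E(I)$. For each edge $e$ of the path, transpose two nodes of $\Omega_e$ that are not in $I$. The product $\pi$ of these transpositions fixes $I$ and satisfies $\pi\star G^u=G^v$. For $J\in O$ we obtain
$$h(G^v)_{\pi J}=h(G^u)_J=h(G^0)_J,\qquad\mathrm{eq}(I,\pi J)=\mathrm{eq}(I,J).$$
So $O$ contributes equally to $L[h(G^v)]_I$ and to $L[h(G^0)]_I$. Hence $L[h]$ is blind.

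Since $k,d\le\kappa$, every network in $\mathcal N^{\rm deep}_{k,\ell}$ is blind, by induction on its layers. Take the $\ell$-tuple $I=(1,\dots,1)$ and $v\in C(I)$. Choose a continuous invariant $\phi:\mathcal G\to[-1,1]$ with $\phi(G^0)=1$ and $\phi(G^v)=-1$. The function with all coordinates equal to $\phi$ is at distance at least $1$ from every network. ∎

### A.4 Proof of Proposition 1

Let $k=\lfloor n/2\rfloor$, $I_0=(1,\dots,k)$, $J_0=(k+1,\dots,2k)$ and $\Sigma=\sum_ix_i$. Write $x_I=(x_{i_1},\dots,x_{i_k})$. Since $2k\ge n-1$, every polynomial is a sum of products $u(x_{I_0},\Sigma)\,v(x_{J_0})$ of polynomials. Averaging over $\Gamma$, it suffices to approximate
$$\sum_{\gamma\in\Gamma}u(x_{\gamma I_0},\Sigma)\,v(x_{\gamma J_0})=\sum_Iu(x_I,\Sigma)\Big(\sum_JM_{IJ}\,v(x_J)\Big),$$
where $M_{IJ}=|\{\gamma\in\Gamma:\gamma I_0=I,\ \gamma J_0=J\}|$. The matrix $M$ is $\Gamma$-equivariant. One hidden layer of order $k$, followed by linear maps, approximates both factors indexed by $I$. A second hidden layer approximates their product, and the output layer sums over $I$.

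Conversely, if all hidden orders are below $\lfloor n/2\rfloor$, the weights of each linear map are indexed by tuples of length at most $n-2$. The alternating and symmetric groups have the same orbits on such tuples. The network is therefore $S_n$-invariant, and cannot approximate $\prod_{i<j}(x_i-x_j)$. ∎

## B Extension of partial isomorphisms: proof of Theorem 4

Unless stated otherwise, partial maps are extended within the $k$-system. By (P2) and (P3), we may add prescribed nodes to either the domain or the range, as long as the size stays at most $k$.

Let $A=\operatorname{dom}p_0$ and $A'=p_0(A)$. Consider the $3$-cycles that are automorphisms of $G$ and move no node of $A$. Their supports form a hypergraph, whose non-trivial connected components $\Omega_1,\dots,\Omega_m$ we call the *blocks* of $(G,A)$. A connected family of $3$-cycles generates the alternating group on the union of its supports. Hence
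$$\textstyle\prod_i\mathrm{Alt}(\Omega_i)\subset\mathrm{Aut}(G).\tag{4}$$
The blocks of $(G',A')$ are defined likewise. Write $x\sim y$ if $x$ and $y$ are distinct nodes of one block.

Choose $a_i\in\Omega_i$, and set
$$B_0=A\cup\{a_1,\dots,a_m\},\qquad R=[n]\setminus\Big(A\cup\bigcup_i\Omega_i\Big),\qquad w_i=|\Omega_i|-2\ge1,\qquad W=\sum_iw_i.$$
With $\mu=(n+a)/2$ and $\lambda=\sqrt{dn\ln n}$, we have
$$|B_0|+\frac{|R|}2+\frac W2=\mu,\qquad k\ge\mu+\lambda+2d+2.\tag{5}$$

We need three intermediate lemmas.

**Lemma 4 (Blocks are preserved).** *Let each of $(G_1,A_1)$ and $(G_2,A_2)$ be $(G,A)$ or $(G',A')$. Let $p\in\mathcal P(G_1,G_2)$ map $A_1$ onto $A_2$. For $x,y\in\operatorname{dom}p$, we have $x\sim y$ if and only if $p(x)\sim p(y)$.*

*Proof.* Let $x\sim y$, and let $z$ be a third node of their block. By (4), $c=(x\,y\,z)$ is an automorphism of $G_1$. Restrict $p$ to $A_1\cup\{x,y\}$ and extend it to $z$. The images $x',y',z'$ lie outside $A_2$. Let $c'=(x'\,y'\,z')$.

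Given a $d$-tuple $I'$, restrict this map to $\{x,y,z\}$ and extend it to a map $\tilde p$ with $I'=\tilde p(I)$ for some $I$. Then $c'I'=\tilde p(cI)$, and (P1) gives
$$(G_2)_{c'I'}=(G_1)_{cI}=(G_1)_I=(G_2)_{I'}.$$
The extensions used have size at most $\max(a,d)+3\le k$. Thus $c'$ is an automorphism, and $x'\sim y'$. For the converse, use $p^{-1}$. ∎

In particular, a member of $\mathcal P(G,G)$ that is the identity on $B_0$ preserves membership in each $\Omega_i$ and in $R$.

For $B\supset B_0$, let $\mathrm{cl}(B)$ be the set of nodes $x$ that are fixed by every $g\in\mathcal P(G,G)$ which is defined on $B\cup\{x\}$ and is the identity on $B$. This set contains $B$ and increases with $B$.

**Lemma 5 (Bochert's argument for partial maps).** *There is a set $B$ with $B_0\subset B\subset B_0\cup R$, $|B|\le|B_0|+|R|/2$ and $R\subset\mathrm{cl}(B)$.*

*Proof.* Start from $B=B_0$ and scan $R$ in increasing order, adding a node to $B$ whenever it is outside the current $\mathrm{cl}(B)$. Abort as soon as more than $|R|/2$ nodes have been added. Separately, do the same in decreasing order. If either scan is not aborted, we are done.

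Otherwise, some node $x$ is added in both scans. Let $B^-$ and $B^+$ be the respective sets just before $x$ is added. They have size at most $\mu$, and
$$R_{<x}\subset\mathrm{cl}(B^-),\qquad R_{>x}\subset\mathrm{cl}(B^+),\qquad x\notin\mathrm{cl}(B^-)\cup\mathrm{cl}(B^+).$$
So some $g_0\in\mathcal P(G,G)$, with domain $B^-\cup\{x\}$, is the identity on $B^-$ and sends $x$ to a node $y\ne x$. By Lemma 4, $y\in R$. Since $g_0^{-1}$ moves $y$, we have $y\notin\mathrm{cl}(B^-)$, so $y>x$. In the same way, some $h_0$ with domain $B^+\cup\{x\}$ is the identity on $B^+$ and sends $x$ to a node $z\in R_{<x}$.

We show that the $3$-cycle $\gamma=(x\,y)(z\,y)$ is an automorphism of $G$. This contradicts $x\in R$.

Fix $I\in[n]^d$. Extend $h_0$ and $g_0$ alternately, to maps $h$ and $g$, so that the tuples
$$I_1=h^{-1}(I),\qquad I_2=g^{-1}(I_1),\qquad I_3=h(I_2),\qquad I_4=g(I_3)$$
are successively defined. Each map has size at most $\mu+1+2d\le k$. By (P1), $G_{I_4}=G_I$.

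Both $g$ and $g^{-1}$ fix the nodes of $A\cup R_{<x}$ at which they are defined, and they preserve membership in $R$ and in each block. We can therefore complete $g$, outside the $k$-system, to a permutation of $[n]$ that fixes $A\cup R_{<x}$ pointwise and preserves $R$ and each block. Complete $h$ likewise, fixing $A\cup R_{>x}$ pointwise.

The commutator $c=ghg^{-1}h^{-1}$ sends $I$ to $I_4$. It is the identity on $A$ and is even on every block. On $R$, the support of $h$ lies in $R_{\le x}$, where $g$ agrees with $\tau=(x\,y)$. Hence, on $R$,
$$c=\tau h\tau h^{-1}=(x\,y)\,\big(h(x)\ h(y)\big)=(x\,y)(z\,y)=\gamma.$$
Thus $c=e\gamma$ with $e\in\prod_i\mathrm{Alt}(\Omega_i)$. By (4), $G_{\gamma I}=G_{cI}=G_I$. Since $\gamma$ does not depend on $I$, it is an automorphism. ∎

Fix $B$ as in Lemma 5, so that $|B|+W/2\le\mu$. Extend $p_0$ to a map $\bar p$ with domain $B$, and let $\mathcal Q$ be the set of extensions of $\bar p$ in $\mathcal P(G,G')$.

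Extending $\bar p$ to a second node of $\Omega_i$ and applying Lemma 4 shows that $\bar p(a_i)$ lies in a block $\Omega_i'$ of $(G',A')$. By the same lemma, these blocks are distinct. Let $R'=[n]\setminus(A'\cup\bigcup_i\Omega_i')$. For $p\in\mathcal Q$ and $x\in\operatorname{dom}p$, Lemma 4 gives
$$x\in\Omega_i\iff p(x)\in\Omega_i',\qquad x\in R\iff p(x)\in R'.\tag{6}$$

**Lemma 6.** *There is a bijection $\varphi:R\to R'$ such that $p(x)=\varphi(x)$ for all $p\in\mathcal Q$ and $x\in R\cap\operatorname{dom}p$. Moreover, $|\Omega_i|=|\Omega_i'|$ for all $i$.*

*Proof.* Let $x\in R$, and let $p_1,p_2\in\mathcal Q$ have domain $B\cup\{x\}$. Extend $p_2$ so that its range contains $p_1(x)$. Then $p_2^{-1}p_1$ is the identity on $B$ and is defined at $x\in\mathrm{cl}(B)$, so it fixes $x$. Thus $p_1(x)=p_2(x)$, and we call this value $\varphi(x)$.

The map $\varphi$ is injective, because any two nodes lie in the domain of one member of $\mathcal Q$. It is onto $R'$ by (6), because every node of $G'$ lies in the range of a member of $\mathcal Q$.

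Next, restrict $\bar p$ to $A\cup\{a_i\}$ and extend it to as many nodes of $\Omega_i$ as possible. Lemma 4 gives $|\Omega_i'|\ge\min(|\Omega_i|,k-a)$, and the symmetric inequality holds too. So the two sizes are equal unless both are at least $k-a>(n-a)/2$. This exception can occur for at most one $i$. Equality then holds for that index as well, since both graphs have $n$ nodes and all the other parts have matching sizes. ∎

**Proof of Theorem 4.** Call a bijection of $[n]$ *admissible* if it agrees with $p_0$ on $A$ and with $\varphi$ on $R$, and maps each $\Omega_i$ onto $\Omega_i'$. By (6) and Lemma 6, every member of $\mathcal Q$ can be completed to an admissible bijection. For admissible $\pi$, let $s_i(\pi)\in\mathbb F_2$ be the parity of $\pi|_{\Omega_i}$ relative to the increasing bijection $\Omega_i\to\Omega_i'$. Every vector in $\mathbb F_2^m$ occurs as some $s(\pi)$.

Choose $D_i\subset\Omega_i\setminus\{a_i\}$ of size $w_i$. For $T\subset[m]$, put $D_T=\bigcup_{i\in T}D_i$ and $w(T)=|D_T|$. A map $p\in\mathcal Q$ defined on $D_i$ misses at most one node of $\Omega_i$, so it determines a parity $s_i(p)$.

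The *weight* of $c\in\mathbb F_2^m$ is $w(\operatorname{supp}c)$. Call an equation $c\cdot s=b$ *valid* if $c\cdot s(p)=b$ for every $p\in\mathcal Q$ defined on $D_{\operatorname{supp}c}$.

*Step 1: the valid equations of weight at most $d$ have a common solution.*

The sum of two valid equations with left sides $c,c'$ is valid provided that
$$|B|+w(\operatorname{supp}c\cup\operatorname{supp}c')\le k.\tag{7}$$
Indeed, take $p\in\mathcal Q$ defined on $D_{\operatorname{supp}(c+c')}$. Restrict it to the union of $B$ and this set, extend it to $D_{\operatorname{supp}c\,\cup\,\operatorname{supp}c'}$, and add the two equations.

The equation $0=1$ is not valid, since $\bar p\in\mathcal Q$. This settles the case $m=0$. Suppose that $m\ge1$ and that there is no common solution. By linear algebra in $\mathbb F_2^{m+1}$, some $r\le m+1$ valid equations of weight at most $d$ sum to $0=1$. As $n\ge3m$, we have $r\le2n/3$.

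By Lemma 7 in Appendix C, these equations can be ordered so that every partial sum has weight at most $W/2+\lambda$. At each addition, the left side of (7) is then at most
$$|B|+W/2+\lambda+d\le\mu+\lambda+d\le k.$$
All the partial sums are therefore valid. The last one is $0=1$, a contradiction.

Fix a common solution $s$.

*Step 2: if $w(T)\le d$, some $p\in\mathcal Q$ with domain $B\cup D_T$ has $s_i(p)=s_i$ for all $i\in T$.*

Let $L_T\subset\mathbb F_2^T$ be the set of parity vectors of the members of $\mathcal Q$ with domain $B\cup D_T$. It is nonempty by (P3). Each of these maps extends to $B\cup\bigcup_{i\in T}\Omega_i$, a set of size $|B|+w(T)+|T|\le\mu+2d$. All such extensions have the same range.

If $p_1,p_2,p_3$ are three of them, then $p_1p_2^{-1}p_3\in\mathcal Q$ by (P2), and its parity vector is the sum of theirs. So $L_T$ is closed under sums of three elements, and is an affine subspace.

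An equation that holds on $L_T$ has weight at most $d$. It is also valid: if $c$ is its left side, a map defined on $D_{\operatorname{supp}c}$ can be restricted to $B\cup D_{\operatorname{supp}c}$ and then extended to $B\cup D_T$. Hence $s|_T$ satisfies all the equations of $L_T$, and belongs to $L_T$.

*Step 3: an admissible $\pi$ with $s(\pi)=s$ is an isomorphism.*

Fix $I\in[n]^d$. Let $T$ be the set of indices $i$ such that $I$ misses at most one node of $\Omega_i$. Then $w(T)\le d$. Take $p$ from Step 2 and extend it to the entries of $I$, which is possible since $|B|+2d\le k$. Complete it to an admissible bijection $\pi'$. By (P1), $G'_{\pi'I}=G_I$.

The permutation $\pi\pi'^{-1}$ sends $\pi'I$ to $\pi I$. It preserves each $\Omega_i'$, is the identity outside these blocks, and is even on $\Omega_i'$ for $i\in T$. For $i\notin T$, two nodes of $\Omega_i'$ lie outside $\pi'I$, so we can correct the parity on $\Omega_i'$ by first transposing them. Thus some element of $\prod_i\mathrm{Alt}(\Omega_i')\subset\mathrm{Aut}(G')$ sends $\pi'I$ to $\pi I$. Therefore
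$$G'_{\pi I}=G'_{\pi'I}=G_I.$$
This holds for every $I$, so $\pi$ is an isomorphism, and it extends $p_0$. ∎

## C Additional technical lemma

We use the following consequence of Theorem 1.1 of Gavinsky et al. (2015). Let $Y$ be a sum of $W$ indicator variables, each a function of a subset of some independent random variables. If every independent variable belongs to at most $d$ of these subsets, then for $\lambda>0$,
$$\Pr[Y\ge\mathbb EY+\lambda]\le\exp\Big(-\frac{2\lambda^2}{dW}\Big).\tag{8}$$

**Lemma 7.** *Let $w_1,\dots,w_m$ be positive integers with sum $W\le n$, and give $c\in\mathbb F_2^m$ the weight $\sum_{i\in\operatorname{supp}c}w_i$. Let $c_1,\dots,c_r$ have weight at most $d$ and sum to zero, with $1\le r\le2n/3$. Then they can be ordered so that every partial sum has weight at most $W/2+\lambda$, where $\lambda=\sqrt{dn\ln n}$.*

*Proof.* Choose independent uniform times $\tau_1,\dots,\tau_r\in[r^2]$, and let $z_t=\sum_{j:\tau_j\le t}c_j$ for $t\in[r^2]$. The number $e_i$ of vectors $c_j$ whose support contains $i$ is even. Hence
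$$\Pr[(z_t)_i=1]=\frac{1-(1-2t/r^2)^{e_i}}2\le\frac12.$$

Counting coordinate $i$ with multiplicity $w_i$, the weight of $z_t$ is a sum of $W$ indicators. Its mean is at most $W/2$, and each $\tau_j$ affects at most $d$ of the indicators. By (8), the weight of $z_t$ exceeds $W/2+\lambda$ with probability at most $n^{-2}$.

The probability that this happens for some $t$ is at most $r^2/n^2\le4/9$. The probability that two times coincide is at most $\binom r2/r^2<1/2$. Some outcome avoids both events, and ordering the vectors by their times proves the lemma. ∎
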